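\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,algorithmic}
\usepackage{fullpage}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}

\DeclareMathOperator{\RN}{RN}
\DeclareMathOperator{\meas}{meas}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf A staircase law for the maximum relative error of $x^n$ computed by repeated multiplication, when $n$ is a small power of $1/u$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $M(n,p)$ be the largest relative error that can occur when $x^n$ is computed by successive multiplications by $x$ in precision-$p$ binary floating-point arithmetic, with rounding to nearest and an unbounded exponent range. Let $u=2^{-p}$ and let $p\to\infty$. We prove that if $d\ge 57$ is a fixed integer, $n^{d^2}u\to0$ and $n^{(d+1)^2}u\to\infty$, then
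\[
M(n,p)\sim\Bigl(1-\frac{1}{\lfloor (d+2)^2/4\rfloor}\Bigr)\,nu .
\]
The lower bound holds for every $d\ge1$ and comes from explicit inputs. We also prove that, when $nu\to0$, the first-order bound $(n-1)u$ is asymptotically attained if and only if $n=2^{o(p)}$. The main tool is a sharp inequality for the mean fractional part of a polynomial sequence.
\end{abstract}

\textbf{Keywords:} floating-point arithmetic, worst-case error, exponentiation, distribution modulo one \\

\textbf{AMS Subject Classifications:} 65G50, 11J71, 41A17

\section{Introduction}

\subsection{Floating-point arithmetic and worst cases}

A rounding error analysis usually lets each operation commit its largest possible error, independently of the others. In an actual run, all these errors are determined by the input. When a long computation has a short input, the resulting bound may therefore be far from the true worst case, and the true worst case is hard to find. We study this problem for a basic computation with a single floating-point input, the integer power.

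We work with binary floating-point (FP) numbers of precision $p$ and an unbounded exponent range. The function $\RN$ rounds to nearest, with ties to even or ties to away. We put
\[
u=2^{-p},\qquad N=2^{p-1},
\]
so that the FP numbers in $[1,2]$ are the multiples of $1/N$ in that interval. If $z=s\cdot2^e$ with $e\in\Z$ and $1\le s<2$, we call $s$ the significand of $z$, and
\begin{equation}\label{eq:wobble}
|\RN(z)-z|\le (u/s)\cdot z .
\end{equation}
We write $\{v\}=v-\lfloor v\rfloor$, and $\|v\|$ for the distance from $v$ to $\Z$.

\subsection{Known bounds and their sharpness}

By~\eqref{eq:wobble}, a product of $n$ FP numbers is computed with relative error at most
\begin{equation}\label{eq:classical}
(1+u)^{n-1}-1,
\end{equation}
which is equivalent to $(n-1)u$ when $nu\to0$; see~\cite{Higham}. Jeannerod and Rump~\cite{JR} removed the higher-order terms from the analogous bound for inner products. Graillat, Lef\`evre and Muller~\cite{GLM} did so for powers: they proved the bound $(n-1)u$ for $p\ge5$ and $n$ up to a constant times $u^{-1/2}$. Rump, B\"unger and Jeannerod~\cite{RBJ} extended it to general products, in a range of the same order.

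These results leave the first-order term unchanged. Section~4 of~\cite{GLM} asks whether that term is tight for powers, and gives experimental data. For example, with $p=24$ and $n=10$, the largest error is about $7.06u$, against a bound of $9u$. For general products, the examples of~\cite[Section~5]{GLM} come very close to the bound, because a new factor can be chosen for each rounding. For powers, the $p$ bits of $x$ have to control all $n-1$ roundings. To our knowledge, no asymptotic formula for the maximum error was known when $n$ is a power of $1/u$.

\subsection{The maximum error when computing powers}

We consider the algorithm analyzed in~\cite{GLM}. It is convenient to begin with the exact multiplication of $1$ by $x$.

\begin{algorithm}[repeated multiplication]~
\label{alg:power}
\begin{algorithmic}
\STATE $\widehat x_0\gets 1$
\FOR{$j=0$ to $n-1$}
\STATE $\widehat x_{j+1}\gets\RN(x\cdot\widehat x_j)$
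\ENDFOR
\RETURN $\widehat x_n$
\end{algorithmic}
\end{algorithm}

Define
\[
M(n,p)=\max_{x}\frac{|\widehat x_n-x^n|}{|x^n|},
\qquad
\lambda_d=\frac1{\lfloor (d+2)^2/4\rfloor},
\]
where $x$ runs over the nonzero FP numbers or, equivalently, over those in $[1,2)$. In the statements below, $n=n(p)\ge2$, the integer $d$ is fixed, and $p$ tends to infinity, possibly along a subsequence. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge57$. If $n^{d^2}u\to0$ and $n^{(d+1)^2}u\to\infty$, then
\[
\frac{M(n,p)}{nu}\longrightarrow 1-\lambda_d .
\]
\end{theorem}

Thus, for $n=\lceil u^{-\alpha}\rceil$ and $0<\alpha<57^{-2}$, the best first-order constant is a step function of $\alpha$. Its values are rational, and it jumps at the reciprocals of the squares. Theorem~\ref{thm:main} combines two bounds, each of which holds in a wider range.

\begin{theorem}\label{thm:upper}
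Let $d\ge57$. If $nu\to0$ and $n^{(d+1)^2}u\to\infty$, then
\[
\limsup M(n,p)/(nu)\le1-\lambda_d .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge1$. If $n\to\infty$ and $n^{d^2}u\to0$, then
\[
\liminf M(n,p)/(nu)\ge1-\lambda_d .
\]
\end{theorem}

They lead to an asymptotic answer to the question of~\cite{GLM}, in the whole range $n=o(1/u)$.

\begin{corollary}\label{cor:iff}
Assume $nu\to0$. Then $M(n,p)\sim(n-1)u$ if and only if $\log n=o(p)$.
\end{corollary}

The mechanism is as follows. For suitable $x$ close to $1$, the $j$th rounding error, measured in units in the last place, is close to a polynomial in $j$ modulo $1$. When $n^{d^2}u$ is small, $x$ can be chosen to prescribe a polynomial of degree $d$. That polynomial has to vanish at $j=0$, since the first multiplication is exact. It then needs some time to climb from $0$ to $1/2$, and $\lambda_d$ measures the resulting loss. The difficulty is to show that nothing is gained from polynomials that wrap around modulo $1$, or that have a periodic component.

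Section~\ref{sec:prelim} deals with this difficulty. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}. Theorem~\ref{thm:lower} and Corollary~\ref{cor:iff} are proved in Section~\ref{sec:lower}. Section~\ref{sec:products} shows that the loss disappears when the starting value is free.

\section{Preliminary results}\label{sec:prelim}

\subsection{The rounding errors modulo 1}

Assume $nu\to0$, and let $x=1+t$ be an FP number with $0<nt\le1/2$. For large $p$, all the products $x\widehat x_j$ with $j<n$ lie in $[1,2)$, as they are at most $\exp(1/2)(1+u)^n$. Hence $m_j=N\widehat x_j$ is an integer in $[N,2N]$, with $m_0=N$, and
\begin{equation}\label{eq:rec}
m_{j+1}=xm_j+e_j,\qquad |e_j|\le\tfrac12,\qquad e_j\equiv-tm_j\pmod1 .
\end{equation}

\begin{lemma}\label{lem:errors}
Under these assumptions,
\begin{equation}\label{eq:total}
\frac{\widehat x_n-x^n}{x^n}=2u\sum_{j=0}^{n-1}e_jx^{-j-1}.
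\end{equation}
Moreover, for $D\ge1$ and $0\le r\le r+j\le n$, we have, with an absolute implied constant,
\begin{equation}\label{eq:taylor}
tm_{r+j}=\sum_{i=0}^{D}m_rt^{i+1}\binom ji+O\bigl(jt+Nt(jt)^{D+1}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Solving~\eqref{eq:rec} gives $m_{r+j}=m_rx^j+\sum_{i<j}e_{r+i}x^{j-1-i}$. With $r=0$ and $j=n$, this is~\eqref{eq:total}. In general the last sum has absolute value at most $j$, because $x^n<2$. Expand $x^j=(1+t)^j$. The terms of order greater than $D$ add up to at most $2(jt)^{D+1}$, which gives~\eqref{eq:taylor}.
\end{proof}

\subsection{Two classical facts}

We use the following quantitative form of Weyl's equidistribution theorem; see Green and Tao~\cite[Proposition~4.3]{GT}.

\begin{lemma}\label{lem:weyl}
Given $D\ge1$ and $\delta>0$, there is a constant $C$ with the following property. If $g(j)=\sum_{i=0}^Da_i\binom ji$ has real coefficients and
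\[
\Bigl|\sum_{0\le j<H}\exp(2\pi\mathrm i\,g(j))\Bigr|\ge\delta H,
\]
then some integer $q$ with $1\le q\le C$ satisfies $\|qa_i\|\le CH^{-i}$ for $1\le i\le D$.
\end{lemma}

The constant $\lambda_d$ comes from an inequality of Luk\'acs~\cite{Lukacs}.

\begin{lemma}\label{lem:lukacs}
Let $d\ge1$. If a polynomial $Q$ of degree at most $d$ is nonnegative on $[0,1]$, then $\int_0^1Q\ge\lambda_dQ(0)$. Equality holds for a polynomial $Q_d$ of degree exactly $d$ that satisfies $Q_d(0)=1$ and $0\le Q_d\le1$ on $[0,1]$.
\end{lemma}

\begin{proof}
If $d=2m$, use the $(m+1)$-point Gauss--Radau rule on $[0,1]$ with a node at $0$. If $d=2m+1$, use the $(m+2)$-point Gauss--Lobatto rule. These rules are exact in degree $d$ and have positive weights. Their weights at $0$ are $1/(m+1)^2$ and $1/((m+1)(m+2))$ respectively, which is $\lambda_d$ in both cases. The inequality follows. With $L_i$ the Legendre polynomials, take
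\[
Q_{2m}(y)=\Bigl(\sum_{i=0}^m\frac{2i+1}{(m+1)^2}L_i(1-2y)\Bigr)^2,
\qquad
Q_{2m+1}(y)=(1-y)\Bigl(\frac{L_{m+1}'(1-2y)}{L_{m+1}'(1)}\Bigr)^2 .
\]
The first has integral $\lambda_d$ by orthogonality. The second vanishes at all Lobatto nodes except $0$. Both are at most $1$, since $|L_i|$ and $|L_i'|$ attain their maxima on $[-1,1]$ at $1$.
\end{proof}

Applying Lemma~\ref{lem:lukacs} to $y\mapsto\int_y^1S$, we also obtain
\begin{equation}\label{eq:moment}
\int_0^1yS(y)\,dy\ge\lambda_d\int_0^1S(y)\,dy
\qquad\text{if $\deg S\le d-1$ and $S\ge0$ on $[0,1]$.}
\end{equation}

\subsection{The fractional part of a real polynomial}

In the rest of Section~\ref{sec:prelim} we write $\lambda=\lambda_d$. We first replace the sign condition of Lemma~\ref{lem:lukacs} by a penalty.

\begin{lemma}\label{lem:penalty}
Let $d\ge2$. If $Q$ is a real polynomial of degree at most $d$, with $|Q(0)|=1$ and $|Q|\le1$ on $[0,1]$, then
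\[
\int_0^1Q+\tfrac53\meas\{y\in[0,1]:Q(y)<0\}\ge\lambda .
\]
\end{lemma}

\begin{proof}
Put $\Phi(v)=v$ for $v\ge0$ and $\Phi(v)=\max(v+\frac53,\frac12)$ for $v<0$. Let $J(Q)=\int_0^1\Phi(Q)$. This is the left-hand side above whenever $Q\ge-\frac76$ on $[0,1]$. The polynomials of the statement form a compact set $\mathcal K$, and $J$ is lower semicontinuous by Fatou's lemma. Let $Q$ minimize $J$ on $\mathcal K$, and suppose that $\mu=J(Q)<\lambda$. Note that $\lambda\le\frac14$.

\emph{The constraint $|Q|\le1$ can be dropped.} Let $V$ be nonconstant, with $\deg V\le d$ and $|V(0)|=1$. Cut $[0,1]$ at the points where $|V|=1$. On a piece where $|V|\ge1$, the mean of $\Phi(V)$ is at least $\frac12$. On any other piece, an affine change of variable turns $V$ into an element of $\mathcal K$, so the mean is at least $\mu$. Hence $J(V)\ge\mu$. We may therefore perturb $Q$ freely, provided that we keep $Q(0)$ and the bound on the degree.

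\emph{We have $Q\ge0$ near $y=1$.} Otherwise $Q<0$ on some interval $(a,1)$ with $0<a<1$. The mean of $\Phi(Q)$ on that interval is at least $\frac23$. Its mean on $[0,a]$ is then less than $\mu$, and $y\mapsto Q(ay)$ contradicts minimality.

\emph{There is at most one sign change in $(0,1)$.} Otherwise, let $a<b$ be the last two. Then $Q=(y-a)(y-b)S$, with $S\ge0$ on a neighborhood of $[a,b]$. For small $|s|$, consider
\[
V_s=\bigl((y-a)(y-b)+sy\bigr)S .
\]
We have $V_s(0)=Q(0)$, and $\int_0^1V_s$ is affine in $s$. Up to finitely many points, $V_s$ is negative on the same set as $Q$, except that $(a,b)$ is replaced by an interval of length
\[
\sqrt{(a+b-s)^2-4ab}.
\]
Since $ab>0$, this length is strictly concave in $s$. So is $J(V_s)$, which cannot then have a minimum at $s=0$.

If $Q$ has no sign change in $(0,1)$, it is nonnegative on $[0,1]$, and Lemma~\ref{lem:lukacs} gives $\mu\ge\lambda$. The only remaining possibility is
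\[
Q=(y/a-1)S,\qquad 0<a<1,\qquad S(0)=1,\qquad S\ge0\text{ on }[0,1].
\]
Put $I_0=\int_0^1S$ and $I_1=\int_0^1yS$. Lemma~\ref{lem:lukacs} and~\eqref{eq:moment} give $I_0\ge\lambda$ and $I_1\ge\lambda I_0$. For $b$ near $a$,
\[
J\bigl((y/b-1)S\bigr)=I_1/b-I_0+\tfrac53b .
\]
This is minimal at $b=a$, so $I_1=\frac53a^2$. With $z=a/\lambda$, we get
\[
\mu=\tfrac{10}3a-I_0\ge\tfrac{10}3a-I_1/\lambda=\tfrac53\lambda z(2-z).
\]
From $I_1\ge\lambda^2$ we have $z>\frac34$. From $\lambda>\mu\ge\frac23a$ we have $z<\frac32$. Hence $z(2-z)\ge\frac34$ and $\mu\ge\frac54\lambda$, a contradiction.
\end{proof}

We deduce a version of Lemma~\ref{lem:lukacs} modulo $1$. Its last term will absorb the periodic perturbations of the next subsection.

\begin{lemma}\label{lem:real}
Let $d\ge2$. Every real polynomial $F$ of degree at most $d$ satisfies
\[
\int_0^1\{F(y)\}\,dy\ge\lambda\|F(0)\|+\tfrac16\meas\bigl\{y\in[0,1]:\{F(y)\}\ge\tfrac12\bigr\}.
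\]
\end{lemma}

\begin{proof}
Put $\varphi(v)=\{v\}-\frac16\ind[\{v\}\ge\frac12]$ and $h=\|F(0)\|$. We must show that $\int_0^1\varphi(F)\ge\lambda h$. Wherever $\|F\|\ge h$, we have $\varphi(F)\ge\min(h,\frac13)\ge\lambda h$. This settles the cases where $h=0$ or $F$ is constant.

Otherwise, cut $[0,1]$ at the finitely many points where $\|F\|=h$. Only the pieces on which $\|F\|\le h$ remain to be treated. On such a piece there is an integer $k$ with $|F-k|\le h$, and equality holds at the left endpoint. Let $Q=(F-k)/h$. Since $h\le\frac12$, we have, almost everywhere on the piece,
\[
\varphi(F)=hQ+\tfrac56\ind[Q<0]\ge h\bigl(Q+\tfrac53\ind[Q<0]\bigr).
\]
After an affine change of variable, Lemma~\ref{lem:penalty} shows that the mean of $\varphi(F)$ on the piece is at least $\lambda h$.
\end{proof}

\subsection{Adding a periodic component}

On the integers, a polynomial with rational coefficients is periodic modulo $1$. We now show that adding one does not lower the bound $\lambda\|F(0)\|$, provided that $d\ge57$. The symbol $\E$ denotes the mean of a periodic function on $\Z$ over a period. Functions with pairwise coprime periods are independent, by the Chinese remainder theorem. Let $T$ be the shift, $(Tf)(r)=f(r+1)$.

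\begin{lemma}\label{lem:period}
Let $d\ge1$, and let $R:\Z\to\R/\Z$ satisfy $(T-1)^{d+1}R=0$. Assume that the least period $q$ of $R$ is a power of a prime $\ell$, and that $q\ge3d$. Then $\E\{R-c\}\ge1/(16d)$ for every real $c$.
\end{lemma}

\begin{proof}
Put $h=q/\ell$ and $k=\lceil d/h\rceil$. Then $k\le\lceil\ell/3\rceil\le\ell/2$, and so $(\ell-1)h\ge kh\ge d$.

The function $f=(T^h-1)R$ is not zero. It is annihilated by $(T-1)^d$ and by $1+T^h+\dots+T^{(\ell-1)h}$, which is the $q$th cyclotomic polynomial in $T$. Let $\zeta$ be a primitive $q$th root of unity. It follows that $g(T)f=0$ whenever $g$ has integer coefficients and $(1-\zeta)^d$ divides $g(\zeta)$ in $\Z[\zeta]$. Up to units, $\ell$ equals $(1-\zeta)^{(\ell-1)h}$, and $1-\zeta^h$ equals $(1-\zeta)^h$; see~\cite[Chapter~1]{Washington}. Therefore
\[
\ell f=0\qquad\text{and}\qquad(T^h-1)^kf=0 .
\]

Fix $r$. The function $i\mapsto R(r+hi)-R(r)$ takes its values in $\ell^{-1}\Z/\Z\simeq\mathbb F_\ell$, and its difference of order $k+1$ vanishes. Since $k<\ell$, Newton's formula shows that it is a polynomial of degree at most $k$ over $\mathbb F_\ell$. If it is not constant, it takes each value at most $k$ times for $0\le i<\ell$. The mean of $\{R-c\}$ on the class $r+h\Z$ is then at least
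\[
\frac1\ell\sum_{i=0}^{\ell-1}\frac{\lfloor i/k\rfloor}{\ell}
\ge\frac1{\ell^2}\sum_{i=k}^{\ell-1}\frac{i-k+1}{k}
\ge\frac{(\ell-k)^2}{2k\ell^2}\ge\frac1{8k}.
\]
This applies to every class modulo $h$ on which $f$ is not identically zero. The proportion of such classes is at least $1/h$. It is also at least $1/d$, because a nonzero solution of $(T-1)^df=0$ cannot vanish at $d$ consecutive integers. Since $k\min(h,d)\le2d$, the lemma follows.
\end{proof}

The next proof uses a Riesz product, a standard device from the theory of lacunary series.

\begin{lemma}\label{lem:riesz}
Let $d\ge3$ and $X=X_1+\dots+X_s$, where $X_i:\Z\to\R$ has period $q_i$, and the $q_i$ are powers of distinct primes with $1<q_i\le3d$. Then, for all $a\in\Z$ and $c\in\R$,
\[
|X(a)-c|\le3d\;\E|X-c| .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=1/(3d-1)$ and
\[
w(r)=\prod_{i=1}^s\bigl(1+\varepsilon-\varepsilon q_i\ind[r\equiv a\bmod q_i]\bigr).
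\]
The factors are independent and nonnegative, and each has mean $1$. There are at most $3d/2$ primes up to $3d$, so $0\le w\le\exp(s\varepsilon)\le2$. By independence, $\E w=1$ and $\E(X_iw)=\E X_i-\varepsilon(X_i(a)-\E X_i)$. Summing over $i$ gives
\[
\varepsilon|X(a)-\E X|=\bigl|\E\bigl((X-c)(1-w)\bigr)\bigr|\le\E|X-c| .
\]
Together with $|\E X-c|\le\E|X-c|$, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:mixed}
Let $d\ge57$. Let $F$ and $R$ be real polynomials of degree at most $d$, where $R$ has rational coefficients and $R(0)=0$. Then
\[
\E_r\int_0^1\{R(r)+F(y)\}\,dy\ge\lambda\|F(0)\| .
\]
\end{lemma}

\begin{proof}
The assumption $d\ge57$ ensures that
\begin{equation}\label{eq:57}
(15d+6)\lambda\le1 .
\end{equation}
We may assume that the left-hand side in the lemma is less than $\lambda/2$.

\emph{Step 1: the prime components have short periods.} Expand $R$ in the basis $\binom ri$, and split its coefficients into partial fractions. This gives $R\equiv\sum_\ell R_\ell\pmod1$ on $\Z$, where $\ell$ runs over finitely many primes and the coefficients of $R_\ell$ in that basis have powers of $\ell$ as denominators. The least period $q_\ell$ of $R_\ell$ modulo $1$ is a power of $\ell$. We take $R_\ell(0)=0$, and discard the $R_\ell$ that vanish modulo $1$.

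For a set $\mathcal B$ of these primes, let $R_{\mathcal B}=\sum_{\ell\in\mathcal B}R_\ell$. By independence, we can fix $y$ and the residues modulo the other $q_\ell$ so that the conditional mean of $\{R(r)+F(y)\}$ is less than $\lambda/2$. Hence there is a real $c_{\mathcal B}$ with
\begin{equation}\label{eq:cB}
\E\|R_{\mathcal B}-c_{\mathcal B}\|\le\E\{R_{\mathcal B}-c_{\mathcal B}\}<\lambda/2 .
\end{equation}
Since $\lambda/2\le1/(16d)$, Lemma~\ref{lem:period} gives $q_\ell<3d$ for every $\ell$.

\emph{Step 2: lifting to the real line.} For $\mathcal B=\{\ell\}$, inequality~\eqref{eq:cB} implies $\|R_\ell(r)-c_{\mathcal B}\|\le3d\lambda/2$ for all $r$. So there is a real $q_\ell$-periodic function $X_\ell\equiv R_\ell\pmod1$ whose oscillation (maximum minus minimum) is at most $3d\lambda$.

We claim that every sum $X_{\mathcal B}=\sum_{\ell\in\mathcal B}X_\ell$ also has oscillation at most $3d\lambda$, and argue by induction on $|\mathcal B|$. Splitting off one prime shows that the oscillation of $X_{\mathcal B}$ is at most $6d\lambda$. Change $c_{\mathcal B}$ by an integer so that it lies within $\lambda/2$ of some value of $X_{\mathcal B}$. Then
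\[
|X_{\mathcal B}-c_{\mathcal B}|\le(12d+1)\lambda/2\le\tfrac12
\]
everywhere, so $|X_{\mathcal B}-c_{\mathcal B}|=\|R_{\mathcal B}-c_{\mathcal B}\|$. Now~\eqref{eq:cB} and Lemma~\ref{lem:riesz} give $|X_{\mathcal B}-c_{\mathcal B}|\le3d\lambda/2$, which proves the claim. In particular, $X=\sum_\ell X_\ell$ has oscillation at most $\frac12$. It satisfies $X\equiv R\pmod1$ and $X(0)\in\Z$.

\emph{Step 3: the cost of a varying shift.} Define
\[
\kappa(v)=\int_0^1\{v+F(y)\}\,dy,\qquad G(v)=\kappa(v)-\lambda\|v+F(0)\|,
\]
and let $\beta(v)$ be the measure of the set of $y\in[0,1]$ where $\{v+F(y)\}\ge\frac12$. Lemma~\ref{lem:real} says that $G(v)\ge\beta(v)/6$. For $0\le\eta\le\frac12$ and every real $w$,
\[
\{w+\eta\}\ge\{w\}+\eta-\ind[\{w\}\ge\tfrac12].
\]
Hence $\kappa(v+\eta)\ge\kappa(v)+\eta-6G(v)$, and so $G(v+\eta)+5G(v)\ge(1-\lambda)\eta$. As $G\ge0$, we obtain
\[
G(v)+G(v')\ge\delta|v-v'|\quad\text{for }|v-v'|\le\tfrac12,\qquad\text{where }\delta=\frac{1-\lambda}5 .
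\]
The closed intervals with centers $X(r)$ and radii $G(X(r))/\delta$ therefore meet pairwise, so they have a common point $c$. Thus $G(X(r))\ge\delta|X(r)-c|$ for all $r$. On the other hand, Lemma~\ref{lem:riesz} gives $\E|X-X(0)|\le(3d+1)\E|X-c|$. The quantity to be bounded is
\begin{align*}
\E\,\kappa(X)&=\lambda\,\E\|X+F(0)\|+\E\,G(X)\\
&\ge\lambda\|F(0)\|-\lambda\,\E|X-X(0)|+\delta\,\E|X-c|\\
&\ge\lambda\|F(0)\|+\bigl(\delta-(3d+1)\lambda\bigr)\E|X-c| .
\end{align*}
The last term is nonnegative by~\eqref{eq:57}.
\end{proof}

We can now prove the inequality on which Theorem~\ref{thm:upper} rests. The example $F_n(j)=\frac12Q_d(j/n)$ shows that its constant is optimal.

\begin{lemma}\label{lem:discrete}
Let $d\ge57$. For any real polynomials $F_n$ of degree at most $d$, we have, as $n\to\infty$,
\[
\frac1n\sum_{j=0}^{n-1}\{F_n(j)\}\ge\lambda_d\|F_n(0)\|-o(1).
\]
\end{lemma}

\begin{proof}
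It suffices to find, in any subsequence, a further subsequence on which the inequality holds. If $\sum_{j<n}\exp(2\pi\mathrm i\,\nu F_n(j))=o(n)$ for each integer $\nu\ge1$, the left-hand side tends to $\frac12$ by Weyl's criterion, and we are done.

Otherwise, along a subsequence, Lemma~\ref{lem:weyl} applies to $\nu F_n$ with fixed $\nu$ and $\delta$. For $i\ge1$, the coefficient of $\binom ji$ in $F_n$ is then within $O(n^{-i})$ of a rational number with bounded denominator. Passing to a further subsequence, we get
\[
F_n(j)\equiv R(j)+S_n(j/n)\pmod1\qquad(j\in\Z).
\]
Here $R$ is a fixed polynomial as in Lemma~\ref{lem:mixed}. The polynomials $S_n$ have degree at most $d$ and bounded coefficients, so we may assume that they converge to a polynomial $F$. In particular, $\|F_n(0)\|\to\|F(0)\|$.

Split the sum into residue classes modulo a period of $R$, and view each part as the integral of a step function of $j/n$. The function $v\mapsto\{v\}$ is lower semicontinuous, so Fatou's lemma gives
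\[
\liminf\frac1n\sum_{j<n}\{F_n(j)\}\ge\E_r\int_0^1\{R(r)+F(y)\}\,dy .
\]
Lemma~\ref{lem:mixed} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

The assumptions imply $n\to\infty$. For each $p$, let $x=1+t\in[1,2)$ attain $M(n,p)$. Since $x=1$ gives no error, we may assume that $t>0$. Put
\[
A=Nt,\qquad B=nt,
\]
so that $A$ is an integer with $1\le A<N$. We distinguish three situations.
\begin{itemize}
\item If $B>\frac12$, many significands are bounded away from $1$, and~\eqref{eq:wobble} suffices.
\item If $B\le\frac12$ and $AB^{d+1}$ is bounded away from $0$, the rounding errors are equidistributed, and they cancel.
\item If $B\le\frac12$ and $AB^{d+1}\to0$, they follow a polynomial of degree at most $d$, and Lemma~\ref{lem:discrete} applies.
\end{itemize}
Implied constants may depend on $d$.

\subsection{First case: $B>1/2$}

As in~\cite{GLM}, we use the dependence of~\eqref{eq:wobble} on the significand. Let $s_j$ be the significand of $x\widehat x_j$. Since $nu\to0$,
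\[
M(n,p)\le\prod_{j<n}\Bigl(1+\frac u{s_j}\Bigr)-1\le(1+o(1))\,u\sum_{j<n}\frac1{s_j}.
\]

If $x\ge2(1-\frac1{4n})$, then for $j<n$,
\[
2^{j+1}>x\widehat x_j\ge x^{j+1}(1-u)^j\ge\bigl(\tfrac34-o(1)\bigr)2^{j+1}.
\]
So $s_j\ge\frac32-o(1)$ for all $j$.

Otherwise $1+\frac1{2n}<x<2(1-\frac1{4n})$, and $\gamma=\log_2x$ satisfies $\|\gamma\|\ge1/(3n)$. Let $h$ be the least positive integer with $h\|\gamma\|\ge\frac18$. Then $h\|\gamma\|\le\frac12$, so $\|h\gamma\|\ge\frac18$. Also $h\le n/2$ for large $n$, so $\{0,\dots,n-1\}$ contains at least $h\lfloor n/(2h)\rfloor\ge n/4$ disjoint pairs $(j,j+h)$. For each pair,
\[
\log_2s_{j+h}-\log_2s_j\equiv h\gamma+O(nu)\pmod1,
\]
so one of the two significands is at least $2^{1/9}$ when $p$ is large. Since $(1-2^{-1/9})/4>1/60$, we obtain in both situations
\[
\limsup\frac{M(n,p)}{nu}\le\frac{59}{60}<1-\lambda_d .
\]

\subsection{Second case: $B\le1/2$ and $AB^{d+1}\ge c>0$}

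Here $A\to\infty$, because $A^{d+2}=AB^{d+1}(N/n)^{d+1}$. Put
\[
D=(d+1)^3,\qquad\varepsilon=1/D,\qquad H=\min\bigl(n,\lfloor A^{-\varepsilon}/t\rfloor\bigr),\qquad\theta_i=Nt^{i+1}.
\]
For large $p$ we have $n\ge N^{1/(d+1)^2}=N^{\varepsilon(d+1)}$. Together with $1/t\ge2n$, this gives
\[
H\ge nA^{-\varepsilon}\to\infty,\qquad Ht\le A^{-\varepsilon}\to0,\qquad\theta_D\to0 .
\]
Pass to a subsequence along which each of $\theta_d,\dots,\theta_D$ has a limit in $[0,\infty]$. Let $i\ge d$ be the least index for which this limit is $0$. We claim that
\begin{equation}\label{eq:window}
\theta_i\to0\qquad\text{and}\qquad\theta_iH^i\to\infty .
\end{equation}
\begin{itemize}
\item If $i=d$, then
\[
\theta_dH^d\ge AB^dA^{-\varepsilon d}=(AB^{d+1})^{d/(d+1)}A^{1/(d+1)-\varepsilon d}\to\infty .
\]
\item If $i>d$, then $\theta_d$ and $\theta_{i-1}$ are bounded away from $0$. As $\theta_iH^i\ge\theta_{i-1}\,tH^{d+1}$, it suffices to show that $tH^{d+1}\to\infty$. When $H=n$,
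\[
(tH^{d+1})^{d+1}=\theta_d\,n^{(d+1)^2}/N\to\infty .
\]
When $H<n$, we have $Ht\ge A^{-\varepsilon}/2$, and so
\[
tH^{d+1}\ge\tfrac12A^{-\varepsilon(d+1)}n^d\ge\tfrac12n^{d-1}\to\infty .
\]
\end{itemize}

Partition $\{0,\dots,n-1\}$ into blocks of consecutive integers, with lengths in $[H,2H)$. On the block that starts at $r$, formula~\eqref{eq:taylor} reads
\[
tm_{r+j}=\sum_{k=0}^Dm_rt^{k+1}\binom jk+O(A^{-\varepsilon}).
\]
Fix an integer $\nu\ge1$. The sum of $\exp(2\pi\mathrm i\,\nu tm_j)$ over a block is $o(H)$, uniformly over the blocks. Indeed, if it were not, Lemma~\ref{lem:weyl} would give, along a subsequence, bounded positive integers $q$ with
\[
\|q\nu m_rt^{i+1}\|=O(H^{-i}).
\]
Since $\theta_i\le m_rt^{i+1}\le2\theta_i\to0$, the left-hand side is eventually at least $\theta_i$. This contradicts~\eqref{eq:window}.

By~\eqref{eq:rec} and Weyl's criterion, the $e_j$ become equidistributed in $[-\frac12,\frac12]$ on each block, uniformly over the blocks. Their sum over a block is thus $o(H)$. The weights $x^{-j-1}$ in~\eqref{eq:total} are at most $1$, and vary by at most $2Ht=o(1)$ on a block. Hence $M(n,p)=o(nu)$ in this case.

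\subsection{Third case: $B\le1/2$ and $AB^{d+1}\to0$}

Here $B\to0$, because $B^{d+2}=AB^{d+1}\cdot n/N$. Apply~\eqref{eq:taylor} with $r=0$ and $D=d$. We obtain a polynomial $P$ of degree at most $d$, and a number $\eta=o(1)$, such that
\[
|tm_j-P(j)|\le\eta\quad(0\le j<n),\qquad P(0)=A\in\Z .
\]
Fix $\sigma\in\{-1,1\}$, and let $F(j)=\frac12+\sigma P(j)+\eta$. By~\eqref{eq:rec}, $F(j)$ is congruent modulo $1$ to the sum of $\frac12-\sigma e_j$ and a number in $[0,2\eta]$. That sum is nonnegative, so
\[
\{F(j)\}\le\tfrac12-\sigma e_j+2\eta .
\]
Since $\|F(0)\|\to\frac12$, Lemma~\ref{lem:discrete} gives
\[
\frac\sigma n\sum_{j<n}e_j\le\frac{1-\lambda_d}2+o(1).
\]
This holds for both signs, and $x^{-j-1}=1+O(B)$ for $j<n$. By~\eqref{eq:total}, $M(n,p)\le(1-\lambda_d+o(1))\,nu$.

\subsection{Combining the three cases}

Take a sequence of precisions along which $M(n,p)/(nu)$ tends to its upper limit. One of the three cases holds along a subsequence, so that limit is at most $1-\lambda_d$. \qed

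\section{Is the bound of Theorem~\ref{thm:upper} attained?}\label{sec:lower}

By~\eqref{eq:taylor}, the rounding errors are governed by the numbers $Nt^{i+1}$ modulo $1$. We fix these one after the other, starting from the highest power, with smaller and smaller corrections to $t$. Successive adjustment of the fractional parts of powers goes back to Vijayaraghavan; see Bugeaud and Moshchevitin~\cite{BM}, who also study the powers of real numbers close to $1$.

\begin{algorithm}[an input with prescribed rounding errors]~
\label{alg:input}
\begin{algorithmic}
\REQUIRE a real polynomial $P$ of degree $d\ge1$, with $P(0)=0$ and a positive leading coefficient
\STATE write $P(j/n)=\sum_{i=0}^db_i\binom ji$, so that $b_0=0$ and $b_d>0$
\STATE $t_d\gets(b_d/N)^{1/(d+1)}$
\FOR{$i=d-1$ down to $0$}
\STATE $t_i\gets$ the least real number $\ge t_{i+1}$ such that $Nt_i^{i+1}\equiv b_i\pmod1$
\ENDFOR
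\RETURN $x=1+t$, where $t=t_0$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:construct}
Fix $P$ as in Algorithm~\ref{alg:input}, and assume that $n^{d^2}u\to0$ ($n$ may be bounded). For large $p$, the number $x$ returned is an FP number. Moreover $nt\to0$ and, uniformly for $0\le j<n$,
\[
e_j\equiv-P(j/n)+o(1)\pmod1 .
\]
\end{lemma}

\begin{proof}
Implied constants depend on $P$. We have $b_d=cn^{-d}$ for a constant $c>0$. Put $\tau=t_d$ and
\[
\eta=\tau n^d=\bigl(c\,n^{d^2}/N\bigr)^{1/(d+1)} .
\]
Then $\eta\to0$ and $N\tau^d=c/\eta$. For $i<d$, the choice of $t_i$ gives $N(t_i^{i+1}-t_{i+1}^{i+1})<1$, and therefore $t_i-t_{i+1}\le1/(N\tau^i)$. Since $\tau\le1$ for large $p$,
\[
0\le t-t_i\le\frac d{N\tau^{i-1}}\qquad(1\le i\le d).
\]
For $i=d$ this says that $t=\tau(1+O(\eta))$. Hence $nt=O(\eta)$. As $Nt$ is an integer, $x$ is an FP number. For $1\le i\le d$ we also get
\[
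0\le Nt^{i+1}-Nt_i^{i+1}\le(i+1)Nt^i(t-t_i)=O(\tau),
\]
so that $Nt^{i+1}\equiv b_i+O(\tau)\pmod1$. Consequently, for $j<n$,
\[
\sum_{i=0}^dNt^{i+1}\binom ji\equiv P(j/n)+O(\tau n^d)\pmod1 .
\]
The remainder in~\eqref{eq:taylor}, with $r=0$ and $D=d$, is $O\bigl(nt(1+Nt^{d+1}n^d)\bigr)=O(\eta)$. The lemma now follows from~\eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $0<\rho<1$. Apply Lemma~\ref{lem:construct} to $P=\pm\frac\rho2(1-Q_d)$, with the sign that makes the leading coefficient positive. We have $|P|\le\rho/2<\frac12$ on $[0,1]$, and $|e_j|\le\frac12$. The congruence of the lemma is therefore an equality, $e_j=-P(j/n)+o(1)$. Since $n\to\infty$ and $x^n\to1$, formula~\eqref{eq:total} gives
\[
\frac{|\widehat x_n-x^n|}{nu\,x^n}\longrightarrow2\Bigl|\int_0^1P\Bigr|=\rho(1-\lambda_d).
\]
It remains to let $\rho$ tend to $1$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}. For the inputs just built, all intermediate values lie in $[1,2)$, so the lower bound does not depend on a large exponent range. Its first cases are the following.
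\[
\begin{array}{|l|c|c|c|c|c|}
\hline
n\to\infty\text{ and }n= & o(u^{-1}) & o(u^{-1/4}) & o(u^{-1/9}) & o(u^{-1/16}) & o(u^{-1/25})\\
\hline
\liminf M(n,p)/(nu)\ge & 1/2 & 3/4 & 5/6 & 8/9 & 11/12\\
\hline
\end{array}
\]

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Suppose that $\log n$ is not $o(p)$. Then $n\ge u^{-\alpha}$ along a subsequence, for some $\alpha>0$. Choose $d\ge57$ with $(d+1)^2\alpha>1$. By Theorem~\ref{thm:upper}, the upper limit of $M(n,p)/((n-1)u)$ along that subsequence is at most $1-\lambda_d<1$.

Conversely, suppose that $\log n=o(p)$. In view of~\eqref{eq:classical}, only a lower bound is needed, and we may assume that $n$ either tends to infinity or is constant. If $n\to\infty$, Theorem~\ref{thm:lower} applies for every $d$, and $\lambda_d\to0$ as $d\to\infty$. If $n$ is constant, fix $0<\rho<1$, and take the monic polynomial $P$ of degree $n$ with $P(0)=0$ and $P(j/n)=\rho/2$ for $1\le j<n$. Lemma~\ref{lem:construct} and~\eqref{eq:total} give a relative error of magnitude $(\rho+o(1))(n-1)u$. Let $\rho$ tend to $1$.
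\end{proof}

\section{What about a free starting value?}\label{sec:products}

The loss $\lambda_d$ arises from the condition $e_0=0$. To see this, replace $\widehat x_0=1$ in Algorithm~\ref{alg:power} by an FP number $a$. The algorithm then computes $ax^n$ with $n$ roundings.

\begin{property}
If $nu\to0$, the largest relative error of this computation, over all nonzero FP numbers $a$ and $x$, is equivalent to $nu$.
\end{property}

\begin{proof}
The upper bound is~\eqref{eq:classical}, with $n+1$ factors. Fix $0<\rho<1$, and choose integers $k\to\infty$ with $k^2n/N\to0$. Take $x=1+t$ with $t=k/N$, and $a=m_0/N$ with $m_0=\lfloor N(1+\frac{\rho}{2k})\rfloor$. All computed values lie in $[1,1+o(1)]$, so~\eqref{eq:rec} still holds. We have $m_j-m_0=O(kn)$ for $j<n$, whence
\[
tm_j=k+\rho/2+O(k^2n/N),\qquad e_j=-\rho/2+o(1).
\]
The relative error is $m_0^{-1}\sum_{j<n}e_jx^{-j-1}=-(\rho+o(1))\,nu$. Let $\rho$ tend to $1$.
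\end{proof}

One extra input is thus enough to attain the first-order bound for all $n=o(1/u)$. This agrees with the experiments on general products in~\cite{GLM}.

\section{Conclusion}

For $n=o(1/u)$, the first-order bound $(n-1)u$ for repeated multiplication by $x$ is asymptotically attained exactly when $n=2^{o(p)}$. For $n=\lceil u^{-\alpha}\rceil$, where $0<\alpha<57^{-2}$ and $\alpha^{-1/2}$ is not an integer, the maximum relative error is equivalent to $(1-\lambda_d)\,nu$ with $d=\lfloor\alpha^{-1/2}\rfloor$. This constant is $1-4\alpha+O(\alpha^{3/2})$ as $\alpha\to0$.

These results are asymptotic in $p$, and do not give the maximum error in a fixed IEEE format. The threshold $57$ comes from~\eqref{eq:57} and has not been optimized. When $1\le d\le56$ and $(d+1)^{-2}<\alpha<d^{-2}$, we have only shown that the limit points of $M(n,p)/(nu)$ lie between $1-\lambda_d$ and $1-\lambda_{57}=869/870$. The exact behavior in these ranges remains open, as does the behavior at the jumps, where $n^{d^2}u$ is of order $1$.

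\end{document}
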